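# Sharp deviation bounds for PaRIS particle Gibbs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in non-linear state-space models relies on smoothed expectations of additive functionals. The PaRIS particle Gibbs (PPG) sampler estimates them at a cost linear in the number $N$ of particles, and Cardoso, Janati El Idrissi, Le Corff, Moulines and Olsson bounded the bias and mean-squared error of its roll-out estimator. Under the same mixing assumption, we bound all its moments and deviation probabilities, with explicit dependence on the horizon $t$, on $N$, on the number $M$ of backward draws and on the number of iterations. A lower bound matches the fluctuation term up to a factor $O(\log\log N)$, and up to a constant for moments of order at least $MN$. The tails are not Gaussian: the optimal variance proxy in Hoeffding's inequality exceeds the order of the variance by the factor $1+\min(t,N/\log N)/M$. We then modify the update, still with two backward draws per particle, so that the tails become Gaussian at the optimal scale. This gives a high-probability guarantee for score ascent.

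## 1 Introduction

Sequential Monte Carlo methods represent the posterior distributions of a hidden Markov model by clouds of interacting particles. In likelihood-based learning, they are used to approximate $\eta_{0:t}h_t$, where $\eta_{0:t}$ is the joint-smoothing distribution and
$$h_t(x_{0:t})=\sum_{s=0}^{t-1}\tilde h_s(x_s,x_{s+1}).\tag{1}$$
The PaRIS algorithm [17] does this online, with $N$ particles and $M\ge2$ backward draws per particle. The PPG [3, 4] runs it inside a particle Gibbs sampler, and the *roll-out estimator* averages the outputs of $n$ sweeps.

Theorem 1 of [3] bounds the bias and mean-squared error (MSE) of this estimator. It requires $N$ to grow linearly with $t$, and its constants depend on $t$ in an unquantified way. The exponential inequalities of [3, 4, 17] concern a single sweep and also have horizon-dependent constants. Dau and Chopin [5] proved a non-asymptotic mean-square stability bound for the PaRIS. For the smoothers that average exactly over backward paths, or sample them independently, Dubarry and Le Corff [7] proved tail bounds of the form $C e^{-cN\varepsilon^2/t}+Ce^{-cN\varepsilon/t}$. Karjalainen, Lee, Singh and Vihola [14], improving on [15], showed that the underlying Gibbs sampler mixes in $O(\log t)$ sweeps once $N$ exceeds a constant. None of these results identifies the tails produced by the backward draws of the PaRIS.

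In this paper we show that the fluctuations of the roll-out estimator, in $L^p$ and at confidence level $1-e^{-p}$, are at most of order
$$\sqrt{\frac{pt}{Nn}}+\frac{p}{MNn}\min\Big\{t,\ \frac{p}{M\log N},\ \frac N{\log N}\Big\}.$$
The second term describes a real effect. The backward draws can put a large weight on one particle, and keeping it there costs only a factor $N^{-M}$ in probability per time step. This gives a nearly matching lower bound, and the exact order of the constant in Hoeffding's inequality. We also show how to remove the effect at linear cost.

Section 2 fixes the framework. Section 3 states the upper bound, the lower bound and the result for the modified algorithm. Section 4 treats parameter learning. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|_p$ for the $L^p$ norm, $\operatorname{osc}f=\sup f-\inf f$, and $|y|$, $|y|_1$ for the Euclidean and $\ell^1$ norms of a vector. For a function of several coordinates, $\operatorname{Lip}f$ is the largest change caused by altering one coordinate. A variable $W$ is *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda W}\le e^{v\lambda^2}$ for all real $\lambda$. The positive constants $c,C$ may change from line to line. They, and the constants $N_0,N_1$, depend only on the number $\rho$ in A 3.1 below.

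## 2 Background

### 2.1 Hidden Markov models

The hidden chain has initial law $\eta_0$ and transition densities $m_s$ with respect to measures $\chi_{s+1}$. The observations are fixed and enter through the likelihoods $g_s$. Put $q_s(x,x')=g_s(x)m_s(x,x')$ and $Q_s(x,dx')=q_s(x,x')\chi_{s+1}(dx')$. Then
$$\eta_{0:t}(dx_{0:t})\propto\eta_0(dx_0)\prod_{s<t}Q_s(x_s,dx_{s+1}).$$

### 2.2 Particle filters

Let $\mu_s$ be the empirical measure of the particles $\xi_s^1,\dots,\xi_s^N$. The particle filter starts with independent draws from $\eta_0$. It draws generation $s+1$ conditionally independently from $\Phi_s(\mu_s)=\mu_sQ_s/\mu_sg_s$. We write $\boldsymbol\xi$ for the whole array of particles.

### 2.3 Backward smoothing and the PaRIS algorithm

The particles define stochastic matrices
$$\Lambda_s(i,l)=\frac{q_s(\xi_s^l,\xi_{s+1}^i)}{\sum_{l'}q_s(\xi_s^{l'},\xi_{s+1}^i)}.$$
Let $\mathbb B(\boldsymbol\xi,\cdot)$ be the law of $(\xi_0^{I_0},\dots,\xi_t^{I_t})$, where $I_t$ is uniform and $I_s\sim\Lambda_s(I_{s+1},\cdot)$. Given $\boldsymbol\xi$, the PaRIS draws independent indices $J_s^{i,j}\sim\Lambda_s(i,\cdot)$ and sets $\beta_0=0$ and
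$$\beta_{s+1}(i)=\frac1M\sum_{j=1}^M\Big\{\beta_s(J_s^{i,j})+\tilde h_s\big(\xi_s^{J_s^{i,j}},\xi_{s+1}^i\big)\Big\}.\tag{2}$$
Its output $N^{-1}\sum_i\beta_t(i)$ has conditional mean $\mathbb Bh_t(\boldsymbol\xi)$.

## 3 PaRIS particle Gibbs

### 3.1 Particle Gibbs methods

Given a path $z_{0:t}$, the conditional particle filter [1] sets $\xi_s^N=z_s$ and draws the other, *free*, particles as in Section 2.2. By symmetry, the position of the frozen particle does not matter. Let $\mathbb C(z_{0:t},\cdot)$ be the law of the resulting array. Particle Gibbs with backward sampling [18] has kernel $K=\mathbb C\mathbb B$, and $\eta_{0:t}K=\eta_{0:t}$ [3, Appendix A].

### 3.2 The PPG algorithm

Sweep $\ell$ draws $\boldsymbol\xi[\ell]\sim\mathbb C(\zeta[\ell-1],\cdot)$ and computes $\beta_t[\ell]$ by (2). It then picks $I_t$ uniformly and follows $I_s=J_s^{I_{s+1},1}$ to obtain the path $\zeta[\ell]$. Given the earlier sweeps and $\boldsymbol\xi[\ell]$, this path has law $\mathbb B(\boldsymbol\xi[\ell],\cdot)$. For $0\le k_0<k$ and $n=k-k_0$, the roll-out estimator is
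$$\Pi=\frac1{Nn}\sum_{\ell=k_0+1}^k\sum_{i=1}^N\beta_t[\ell](i).$$

We use the assumption of [3].

**A 3.1 (strong mixing).** For $s<t$ there are positive constants with $\underline\tau_s\le g_s\le\bar\tau_s$ and $\underline\sigma_s\le m_s\le\bar\sigma_s$. We fix $\rho\ge2$ such that $\bar\tau_s\bar\sigma_s\le\rho\,\underline\tau_s\underline\sigma_s$ for all $s<t$.

Let $H=\max_{s<t}\operatorname{osc}\tilde h_s<\infty$, and for $p\ge1$ define
$$L_p=t\wedge\frac{p}{M\log N}\wedge\frac N{\log N},\qquad \Delta_p=t\wedge\Big\{\sqrt{\frac{pt}{Nn}}+\frac{pL_p}{MNn}\Big\}.$$

**Theorem 1.** *Assume A 3.1. There are $C,N_0,N_1$, depending only on $\rho$, with the following property. Let $t\ge1$, $M\ge2$, $N\ge2\vee(N_0\wedge t)$ and $0\le k_0<k$, and put*
$$b=\frac tn\Big(\frac{N_1}{N_1+N}\Big)^{k_0+1}.$$
*Then, for every law of $\zeta[0]$, we have $|\mathbb E\Pi-\eta_{0:t}h_t|\le CHb$ and, for every $p\ge1$,*
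$$\mathbb P\big(|\Pi-\eta_{0:t}h_t|>CH(b+\Delta_p)\big)\le e^{-p},\qquad \|\Pi-\eta_{0:t}h_t\|_p\le CH(b+\Delta_p).$$

Theorem 1 of [3] requires in particular $N>2t$, so its whole range is covered. The case $p=2$ gives the MSE bound $CH^2\{b^2+t/(Nn)\}$. Our main concern is the growth in $p$, and the next result shows that it is essentially correct.

The *sign model* has states in $\{-1,1\}$, uniform initial law and transitions, $g_s\equiv1$ and $\tilde h_s(x,x')=x$. We start it from $\zeta[0]\sim\eta_{0:t}$. It satisfies A 3.1 for every $\rho\ge2$, and $\mathbb E\Pi=\eta_{0:t}h_t=0$.

**Theorem 2.** *Let $\varpi=\log\log(16+MN/p)$. In the sign model, for all $t\ge1$, $M,N\ge2$, $0\le k_0<k$ and $p\ge2$,*
$$\|\Pi\|_p\ge c\Big(t\wedge\sqrt{\frac{pt}{Nn}}\Big)+\frac c\varpi\Big(t\wedge\frac{pL_p}{MNn}\Big)\ge\frac{c\,\Delta_p}{\varpi}.$$
*If $p\ge M\log N$, then also*
$$\mathbb P\Big(\Pi\ge\frac1\varpi\Big(t\wedge\frac{pL_p}{MNn}\Big)\Big)\ge e^{-Cp}.\tag{3}$$
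*Here $c$ and $C$ are universal.*

The factor $\varpi$ is bounded for $p\ge MN$, and is at most $\log\log(16+2N)$ for $p\ge M\log N$. For smaller $p$ the first term dominates and the two bounds have the same order.

For example, take $M=2$, $n=1$ and $t=N$. The standard deviation is then of order one. Gaussian tails would give $\|\Pi\|_N\asymp\sqrt N$, whereas the true order is $N/\log N$.

**Corollary 1.** *Let*
$$v=\frac t{Nn}\Big(1+\frac{t\wedge(N/\log N)}M\Big).$$
*In the setting of Theorem 1, $\mathbb P(|\Pi-\eta_{0:t}h_t|>CH(b+\sqrt{pv}))\le e^{-p}$ for all $p\ge1$. This variance proxy is of optimal order: in the sign model, $\sup_{p\ge2}\|\Pi\|_p^2/p\ge cv$.*

Thus a variance proxy of order $t/(Nn)$ holds over the whole class if and only if $M\gtrsim t\wedge(N/\log N)$. For long records, this means a cost almost quadratic in $N$.

### 3.3 The split PPG algorithm

There is a cheaper remedy, based on Doeblin–Nummelin splitting [16]. Let $\omega_s(l)\propto g_s(\xi_s^l)$ be the normalised weights and let $\epsilon=1/\rho$. By A 3.1,
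$$\Lambda_s(i,\cdot)=\epsilon\,\omega_s+(1-\epsilon)\Lambda_s^\circ(i,\cdot)$$
for a stochastic matrix $\Lambda_s^\circ$. The first part does not depend on $i$, so it can be integrated exactly, once for all particles. For each $i$, draw independently $J\sim\Lambda_s(i,\cdot)$ and $J^\circ\sim\Lambda_s^\circ(i,\cdot)$. Use $J$ to extend the path, and replace (2) by
$$\beta_{s+1}(i)=\epsilon\sum_l\omega_s(l)\beta_s(l)+(1-\epsilon)\beta_s(J^\circ)+\tilde h_s(\xi_s^J,\xi_{s+1}^i).\tag{4}$$

The accept–reject sampler of [6] for $\Lambda_s(i,\cdot)$ proposes $l\sim\omega_s$ and accepts when a uniform variable is below $m_s(\xi_s^l,\xi_{s+1}^i)/\bar\sigma_s$. If the first uniform is below $\epsilon$, acceptance is certain and the output has law $\omega_s$. Drawing the first uniform on $(\epsilon,1)$ therefore samples $\Lambda_s^\circ(i,\cdot)$ exactly. The expected cost of (4) remains $O(N)$ per time step. Let $\Pi^\circ$ be the resulting roll-out estimator.

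**Theorem 3.** *In the setting of Theorem 1, $\mathbb E\Pi^\circ=\mathbb E\Pi$ and, for all $p\ge1$,*
$$\mathbb P\Big(|\Pi^\circ-\eta_{0:t}h_t|>CH\Big(b+\sqrt{\frac{pt}{Nn}}\Big)\Big)\le e^{-p}.$$
*In the sign model, $\|\Pi^\circ\|_p\ge c\,(t\wedge\sqrt{pt/(Nn)})$ for all $p\ge2$.*

## 4 Parameter learning with PPG

Let $V:\mathbb R^d\to\mathbb R$ be bounded above, with $L^V$-Lipschitz gradient. Suppose that each coordinate of $\nabla V(\theta)$ is the smoothed expectation of a functional (1) in a model indexed by $\theta$. By Fisher's identity, the log-likelihood is the standard example. Consider the recursion $\theta_{i+1}=\theta_i+\Pi_i^\circ/L^V$, where $\Pi_i^\circ$ is the split estimator at $\theta_i$, started from any path determined by the past.

**Corollary 2.** *Suppose that A 3.1 and the oscillation bound $H$ hold uniformly in $\theta$, and let $N$ be as in Theorem 1. For $T,p\ge1$, with probability at least $1-e^{-p}$,*
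$$\frac1T\sum_{i<T}|\nabla V(\theta_i)|^2\le\frac{2L^V(\sup V-V(\theta_0))}T+CdH^2\Big\{b^2+\frac t{Nn}\Big(1+\frac pT\Big)\Big\}.$$

With $k_0=0$ and $k=T$, a total of $S=T^2$ sweeps gives the rate $O(S^{-1/2})$ with probability at least $1-e^{-\sqrt S}$. Given Theorem 3, this follows from the usual mini-batch argument (see [9]). It complements Theorem 2 of [3], which keeps $k$ fixed, assumes Lipschitz continuity of the kernels in $\theta$, and gives $O(S^{-1/2}\log S)$ in expectation.

## 5 Conclusion

We have determined the worst-case fluctuations of the PPG roll-out estimator in every $L^p$, $p\ge2$, up to an iterated logarithm, and its Hoeffding constant up to a factor depending only on $\rho$. The split update removes the non-Gaussian term. We do not settle the factor $\varpi$ for $p<MN$. The range $N<N_0\wedge t$ is not treated, and the constants have not been optimised.

## Appendix A. PPG

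### A.1 Conventions

We may assume that $H=1$ and $0\le\tilde h_s\le1$. Rescaling $g_s$ and $\chi_{s+1}$ does not change the algorithm. We may therefore also assume that $\chi_{s+1}$ is a probability measure and $1\le q_s\le\rho$, whence $1\le g_s\le\rho$.

All entries of $\Lambda_s$ lie in $[1/(\rho N),\rho/N]$. Put $\vartheta=1-1/\rho$. For column vectors $f$ and row vectors $y$,
$$\operatorname{osc}(\Lambda_sf)\le\vartheta\operatorname{osc}f,\qquad |y\Lambda_s|\le\sqrt{\rho/N}\,|y|_1,\qquad |y\Lambda_s|_1\le\vartheta|y|_1\ \text{ if }\textstyle\sum_iy(i)=0.\tag{5}$$

As in [5], we encode the backward draws by the matrices $P_s(i,l)=M^{-1}\sum_j\mathbf 1\{J_s^{i,j}=l\}$. Let $\pi_t=w_t$ be the uniform probability vector, and set
$$\pi_s=\pi_{s+1}\Lambda_s,\qquad w_s=w_{s+1}P_s.$$
The entries of $\pi_s$ are at most $\rho/N$.

### A.2 Proof of Theorem 1

The proof has two ingredients. The first controls the particles and the Gibbs chain.

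**Proposition 1.** *Let $\bar\Pi=n^{-1}\sum_{\ell=k_0+1}^k\mathbb Bh_t(\boldsymbol\xi[\ell])$. In the setting of Theorem 1, $|\mathbb E[\bar\Pi\mid\zeta[0]]-\eta_{0:t}h_t|\le Cb$. Given $\zeta[0]$, the variable $\bar\Pi-\mathbb E[\bar\Pi\mid\zeta[0]]$ is $Ct/(Nn)$-sub-Gaussian.*

The second, which is the core of the argument, controls the backward draws.

**Proposition 2.** *Fix any array $\boldsymbol\xi$ and let $Z=\pi_t\beta_t-\mathbb Bh_t(\boldsymbol\xi)$. For $M\ge2$ and $N\ge N_0$:*

*(i) $\mathbb Ee^{\lambda Z}\le e^{C\lambda^2t/(MN)}$ for $|\lambda|\le cM\log N$.*

*(ii) For each $L\ge1$ there is a variable $Z_L$, equal to $Z$ when $\max_{s<t}\operatorname{osc}\beta_s\le L$, such that $\mathbb Ee^{\lambda Z_L}\le e^{C\lambda^2t/(MN)}$ for $|\lambda|\le cMN/L$.*

*(iii) $\mathbb P(\operatorname{osc}\beta_s>L)\le e^{-cML\log N}$ for $s\le t$ and $L\ge C\log N$.*

*For $N<N_0$, the bound in (i) holds for all $\lambda$.*

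*Proof of Theorem 1.* Write $\Pi=\bar\Pi+W/n$, where $W=\sum_{\ell=k_0+1}^kZ[\ell]$. We claim that
$$\mathbb P\Big(|W|>C\sqrt{\frac{pnt}{MN}}+C\frac{pL_p}{MN}\Big)\le3e^{-p}.\tag{6}$$
Proposition 2 applies to sweep $\ell$ conditionally on the earlier sweeps and on $\boldsymbol\xi[\ell]$. Its exponential bounds therefore multiply over sweeps. If $\mathbb Ee^{\lambda X}\le e^{v\lambda^2}$ for $|\lambda|\le\lambda_0$, Chernoff's method gives
$$\mathbb P\big(|X|>2\sqrt{pv}+2p/\lambda_0\big)\le2e^{-p}.$$
Hence (6) follows from (i) if $N<N_0$ or $L_p=N/\log N$. If $L_p=t$, it follows from (ii) with $L=t$, because $\operatorname{osc}\beta_s\le s$.

In the remaining case, $p'=p/M\le N$ and $L_p=p'/\log N$. Take $L=C(L_p+\log N+\log(nt))$. By (iii) and a union bound, $Z[\ell]=Z_L[\ell]$ in all $n$ sweeps, except with probability $e^{-p}$. So (ii) gives (6) with $L$ in place of $L_p$. The extra terms are absorbed, since
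$$\frac{p'\log(nt)}N\le\sqrt{\frac{p'nt}N},\qquad \frac{p'\log N}N\le\frac{p'L_p}N+C\sqrt{\frac{p'}N}.$$
For the second inequality, distinguish $p'\ge\log^2N$ from $p'<\log^2N$. This proves (6).

The bias bound follows from Proposition 1, as $\mathbb EW=0$. Proposition 1, (6) and the trivial bound $|\Pi-\eta_{0:t}h_t|\le t$ give the tail bound with $5e^{-p}$ on the right. Since $\Delta_{up}\le u^2\Delta_p$ for $u\ge1$, replacing $p$ by $3p$ removes the factor 5.

For the same reason, $X=|\Pi-\eta_{0:t}h_t|/(C(b+\Delta_p))$ satisfies $\mathbb P(X>u^2)\le e^{-up}$ for $u\ge1$. Integrating gives $\mathbb EX^p\le1+\Gamma(2p+1)/p^{2p}\le1+4^p$. ∎

### A.3 Proofs of intermediate results

#### A.3.1 Proof of Proposition 1

The first lemma uses the independent maximal coupling of [12, 14] and the path-coupling principle [2].

**Lemma 1.** *For a bounded measurable function $F$ of the array, $\operatorname{Lip}(\mathbb CF)\le C\operatorname{Lip}F$. Under $\mathbb C(z,\cdot)$, the variable $F-\mathbb CF(z)$ is $CNt(\operatorname{Lip}F)^2$-sub-Gaussian.*

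*Proof.* Start two conditional filters at time $m$ from clouds that differ in one entry, with the same frozen values $z_{m+1:t}$. At each time $s>m$, draw the $N-1$ free pairs independently from a maximal coupling of $\Phi_{s-1}(\mu_{s-1})$ and $\Phi_{s-1}(\mu'_{s-1})$. Let $d_s$ be the total variation distance between these two laws. Both dominate $\chi_s/\rho$, so $d_s\le\vartheta$. The number $D_s$ of unequal pairs is conditionally binomial with parameters $N-1$ and $d_s$.

*Step 1: a recursion.* Consider the frozen-path kernels of [3],
$$\tilde Q_s=(1-1/N)Q_s+g_s\delta_{z_{s+1}}/N.$$
The measures $\tilde Q_s(x,\cdot)$ lie between one fixed probability measure and $\rho$ times it. Fix $r>m$ and a state $y$. For $m\le s<r$, put
$$G_s=\tilde Q_s\cdots\tilde Q_{r-2}\,g_{r-1},\qquad \psi_s=\frac{\tilde Q_s\cdots\tilde Q_{r-2}[q_{r-1}(\cdot,y)]}{G_s},\qquad \Gamma_s(\mu)=\frac{\mu(G_s\psi_s)}{\mu G_s}.$$
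The function $\psi_s$ is obtained from $\psi_{s+1}$ by the Markov kernel $\tilde Q_s(x,dx')G_{s+1}(x')/G_s(x)$, which has Doeblin constant at least $1/\rho$. Hence $o_s:=\operatorname{osc}\psi_s\le\rho\vartheta^{r-s-1}$. Also $\sup G_s\le\rho\inf G_s$, so within $\Gamma_s$ we may rescale to $1\le G_s\le\rho$.

Let $\nu_s,\nu_s'$ be the means of $\mu_s,\mu_s'$ given the past. Then $\Gamma_s(\nu_s)=\Gamma_{s-1}(\mu_{s-1})$, and $\Gamma_{r-1}(\mu)$ is the density of $\Phi_{r-1}(\mu)$ at $y$. Put $f=G_s(\psi_s-\Gamma_s(\nu_s))$ and $f'=G_s(\psi_s-\Gamma_s(\nu_s'))$. These functions satisfy
$$\nu_sf=\nu_s'f'=0,\qquad |f|,|f'|\le\rho o_s,\qquad |f-f'|\le\rho|(\nu_s'-\nu_s)f|\le Co_sd_s.$$
The increment of $\Gamma_s(\mu_s)-\Gamma_s(\mu_s')$ between times $s-1$ and $s$ equals
$$\frac{\mu_sf-\mu_s'f'}{\mu_sG_s}+\frac{(\mu_s'f')(\mu_s'G_s-\mu_sG_s)}{(\mu_sG_s)(\mu_s'G_s)}.$$
Condition on the past. The first numerator is centred, with variance at most $Co_s^2d_s/N$. The two factors of the second numerator have second moments at most $Co_s^2/N$ and $Cd_s$. So the increment has conditional $L^1$ norm at most $Co_s\sqrt{d_s/N}$. The initial difference, at $s=m$, is at most $Co_m/N$.

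Sum over $s$ and integrate over $y$. With $Y_j=Nd_{m+j}$, this gives
$$\mathbb EY_j\le C\vartheta^j+C\sum_{1\le i<j}\vartheta^{j-i}\,\mathbb E\sqrt{Y_i}.\tag{7}$$

*Step 2: extinction.* By (7), $A=\max_j\mathbb EY_j$ satisfies $A\le C+C\sqrt A$, so $A\le C$. Let $a_i=\mathbb P(Y_i>0)$. The clouds coincide at time $m+i$ with conditional probability $(1-d_{m+i})^{N-1}\ge e^{-\rho Y_i}$, and they then stay equal. So $(a_i)$ is non-increasing. When $a_i>0$, Jensen's inequality gives
$$a_i-a_{i+1}\ge\mathbb E[\mathbf 1\{Y_i>0\}e^{-\rho Y_i}]\ge a_ie^{-C/a_i}.$$
Thus $a_i\ge\varepsilon$ forces $i\le1+e^{C/\varepsilon}/\varepsilon$. Insert $\mathbb E\sqrt{Y_i}\le\sqrt{Aa_i}$ in (7). We obtain an integer $j_*$, depending only on $\rho$, such that $\mathbb EY_{j_*}\le1/2$ whenever $m+j_*\le t$.

*Step 3: conclusion.* Let $\operatorname{Lip}F\le1$, and let $F_m(\boldsymbol x_{0:m})$ be the expectation of $F$ when the filter is continued from $\boldsymbol x_{0:m}$. This function is 1-Lipschitz in the entries before time $m$. Let $T<\infty$ be the largest, over $m$, of its Lipschitz constants in the entries at time $m$. Running the coupling up to time $(m+j_*)\wedge t$ and using $\mathbb ED_{m+j}\le\mathbb EY_j$ gives
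$$T\le1+Cj_*+T/2.$$
So $T\le C$.

Changing $z_m$ alters one entry at time $m$ and nothing earlier, which proves the first claim. For the second, reveal the free particles one at a time. Each martingale increment ranges over an interval of length at most $T$, so Hoeffding's lemma applies. ∎

**Lemma 2.** *For a bounded measurable path function $f$, $\operatorname{Lip}(\mathbb Bf)\le\rho^2N^{-1}\operatorname{Lip}f$. Under $\mathbb B(\boldsymbol x,\cdot)$, the variable $f-\mathbb Bf(\boldsymbol x)$ is $Ct(\operatorname{Lip}f)^2$-sub-Gaussian.*

*Proof.* Two backward index chains can be made to meet with probability at least $1/\rho$ at each step. A disagreement thus lasts at most $\rho$ steps on average. Revealing $I_t,\dots,I_0$ in turn and applying Hoeffding's lemma gives the second claim.

Now change the entry $x_m^i$. The indices at times after $m$ can be taken equal. The two conditional laws of $I_m$ give $i$ a mass at most $\rho/N$, and they agree conditionally on $I_m\ne i$. So, except with probability $\rho/N$, both chains choose the same index other than $i$, and the paths coincide. Otherwise the paths differ in at most $\rho$ places on average. ∎

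*Proof of Proposition 1.* The two lemmas give $\operatorname{Lip}(Kf)\le(C_1/N)\operatorname{Lip}f$ for some $C_1=C_1(\rho)$. Take $N_0\ge2C_1$.

If $N<N_0$, then $t<N_0$. By considering the path with all indices equal to 1, we find
$$K(z,\cdot)\ge(\rho^2N)^{-t-1}\,\eta_0\otimes\chi_1\otimes\cdots\otimes\chi_t,$$
and so $\operatorname{osc}(K^jh_t)\le C(1-c)^j$. In both cases, for $N_1$ large enough,
$$\operatorname{Lip}(K^jh_t)\le C\kappa^j,\qquad\kappa=N_1/(N_1+N).\tag{8}$$

Put $u_j=\sum_{\ell=(j\vee k_0)+1}^kK^{\ell-j}h_t$ and $f_j=u_j+\mathbf 1\{j>k_0\}h_t$. Then $Kf_j=u_{j-1}$ and $u_0(\zeta[0])=n\,\mathbb E[\bar\Pi\mid\zeta[0]]$. The first claim follows from (8), the invariance of $\eta_{0:t}$ and the inequality $\operatorname{osc}f\le(t+1)\operatorname{Lip}f$.

Next,
$$n\bar\Pi-u_0(\zeta[0])=\sum_{j=1}^k\big\{\mathbb Bf_j(\boldsymbol\xi[j])-Kf_j(\zeta[j-1])\big\}+\sum_{j=1}^k\big\{u_j(\zeta[j])-\mathbb Bu_j(\boldsymbol\xi[j])\big\}.$$
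Taken alternately, these terms are martingale differences. By (8), $\operatorname{Lip}f_j\le C\kappa^{(k_0-j)_+}$ and $\operatorname{Lip}u_j\le CN^{-1}\kappa^{(k_0-j)_+}$. By Lemmas 1 and 2, both terms of index $j$ are conditionally $CtN^{-1}\kappa^{2(k_0-j)_+}$-sub-Gaussian. These parameters add up to at most $Cnt/N$. ∎

#### A.3.2 Proof of Proposition 2

The array is now fixed, and the matrices $P_s$ are independent. Unless stated otherwise, $N\ge N_0$ with $N_0$ large. Put
$$p_*=2\vee\frac{M\log N}{480}.$$
We first show that the backward draws contract in $L^{p_*}$, and not only in mean square. The next lemma is related to the moment bounds for sparse Johnson–Lindenstrauss maps [11, 13].

We use Freedman's inequality [8] in the following form. If a martingale starts at zero, has increments bounded by $B$, and has total conditional variance at most $v$, then it reaches $a>0$ with probability at most $(ev/(aB))^{a/B}$.

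**Lemma 3.** *For every row vector $y$, $\big\||y(P_s-\Lambda_s)|\big\|_{p_*}\le0.9\,|y|$.*

*Proof.* Let $|y|=1$. Number the pairs $(i,j)$ by $r=1,\dots,MN$, and put
$$y_r=y(i)/M,\qquad Y_r=\delta_{J_s^{i,j}}-\Lambda_s(i,\cdot),\qquad S_r=\sum_{r'\le r}y_{r'}Y_{r'}.$$
Then $S_{MN}=y(P_s-\Lambda_s)$, $\sum_ry_r^2=1/M\le1/2$ and $|Y_r|^2\le1+\rho/N\le1.1$. Hence
$$|S_r|^2\le0.55+T_r,\qquad T_r=2\sum_{r'\le r}y_{r'}\langle S_{r'-1},Y_{r'}\rangle,$$
and $T$ is a martingale. This settles the case $p_*=2$.

Let $x\ge0.8$, and stop $T$ when $|S_r|$ first exceeds $x$. The stopped martingale has increments bounded by $3x/M$ and total conditional variance at most $4\rho x^2/(MN)$. If it is stopped, it has reached $x^2-0.55\ge x^2/8$. For $N\ge(37\rho)^2$, Freedman's inequality gives
$$\mathbb P(|S_{MN}|>x)\le(37\rho/N)^{xM/24}\le e^{-xM\log N/48}.$$
So $(|S_{MN}|-0.8)_+$ is stochastically dominated by an exponential variable of mean $48/(M\log N)$. When $p_*>2$, its $L^{p_*}$ norm is at most $48p_*/(M\log N)=0.1$. ∎

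The matrices $\Lambda_s$ need not contract the Euclidean norm, so we change the norm. Let $\alpha=0.95\vee\frac{1+\vartheta}2$ and
$$|y|_{(s)}=|y|+\sum_{r<s}\alpha^{r-s}|y\Lambda_{s-1}\cdots\Lambda_r|.$$
By (5), $|y|\le|y|_{(s)}\le C|y|$ when $y$ has zero sum. By construction,
$$|y\Lambda_s|_{(s)}=\alpha\big(|y|_{(s+1)}-|y|\big).\tag{9}$$

**Lemma 4.** *For every row vector $y$, $\big\||y(P_s-\Lambda_s)|_{(s)}\big\|_{p_*}\le\alpha|y|$.*

*Proof.* Let $|y|=1$, $r<s$ and $F=|y(P_s-\Lambda_s)\Lambda_{s-1}\cdots\Lambda_r|$. By (5), changing the draw $J_s^{i,j}$ changes $F$ by at most $C\vartheta^{s-r}|y(i)|/(M\sqrt N)$. By (5) and independence, $\mathbb EF^2\le C\vartheta^{2(s-r)}/(MN)$. The bounded-differences inequality gives
$$\|F\|_{p_*}\le C\vartheta^{s-r}\sqrt{p_*/(MN)}.$$
Since $\vartheta<\alpha$, the terms with $r<s$ contribute at most $C\sqrt{\log N/N}\le0.05$ in total. Lemma 3 bounds the remaining term. ∎

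*Proof of (iii).* Write $yP_s=y\Lambda_s+y(P_s-\Lambda_s)$. Then (9) and Lemma 4 give $\||yP_s|_{(s)}\|_{p_*}\le\alpha|y|_{(s+1)}$. Iterate this from each of the $N^2$ vectors $\delta_i-\delta_{i'}$, and use $|y|_1\le\sqrt N|y|$. It follows that the Dobrushin coefficient $\mathsf d_j$ of $P_{s-1}\cdots P_{s-j}$ satisfies
$$\|\mathsf d_j\|_{p_*}\le CN^{5/2}\alpha^j.$$

Unrolling (2) gives $\beta_s=\sum_{r<s}P_{s-1}\cdots P_{r+1}\hat h_r$, where the vectors $\hat h_r$ have entries in $[0,1]$. So $\operatorname{osc}\beta_s\le\sum_{j<s}\mathsf d_j$, and each $\mathsf d_j$ is at most 1. For $L\ge C\log N$, Markov's inequality yields
$$\mathbb P(\operatorname{osc}\beta_s>L)\le\mathbb P\Big(\sum_{j\ge\lfloor L\rfloor-1}\mathsf d_j>1\Big)\le(CN^{5/2}\alpha^L)^{p_*}\le e^{-cLp_*}.\qquad∎$$

*Proof of (i).* We use a martingale that runs backwards in time. By (5), $\bar\beta_s=\mathbb E\beta_s$ satisfies $\operatorname{osc}\bar\beta_{s+1}\le\vartheta\operatorname{osc}\bar\beta_s+1$, so $\operatorname{osc}\bar\beta_s\le\rho$. Put
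$$\varepsilon_s(i)=\frac1M\sum_j\Big\{\bar\beta_s(J_s^{i,j})+\tilde h_s\big(\xi_s^{J_s^{i,j}},\xi_{s+1}^i\big)\Big\}-\bar\beta_{s+1}(i).$$
Then $\beta_{s+1}-\bar\beta_{s+1}=P_s(\beta_s-\bar\beta_s)+\varepsilon_s$, and therefore $Z=\sum_{s<t}w_{s+1}\varepsilon_s$.

Let $\mathbb E'$ denote expectation given the draws with time index greater than $s$. Under $\mathbb E'$, the variable $w_{s+1}\varepsilon_s$ is a sum of independent centred terms. The term $(i,j)$ has range at most $2\rho w_{s+1}(i)/M$. Hence
$$\log\mathbb E'e^{2\lambda w_{s+1}\varepsilon_s}\le4\rho|\lambda|\wedge\frac{2\rho^2\lambda^2|w_{s+1}|^2}M.\tag{10}$$
This holds for every $N$. Since $|w_{s+1}|\le1$, it proves the assertion for $N<N_0$.

For $N\ge N_0$, let $R_s=|w_s-\pi_s|_{(s)}$, so that $|w_s|^2\le2R_s^2+2\rho/N$. We have
$$w_s-\pi_s=(w_{s+1}-\pi_{s+1})\Lambda_s+w_{s+1}(P_s-\Lambda_s).$$
By (9) and Lemma 4,
$$(\mathbb E'R_s^{p_*})^{2/p_*}\le\big(\alpha R_{s+1}+\sqrt{\rho/N}\big)^2\le\alpha R_{s+1}^2+C/N.$$
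Define
$$U_s=\frac{p_*}4\log(1+aR_s^2),\qquad a=\frac{16\rho^2\lambda^2}{(1-\alpha)p_*M}.$$
Minkowski's inequality in $L^{p_*/2}$ gives
$$\log\mathbb E'e^{2U_s}\le\frac{p_*}2\log\Big(1+\alpha aR_{s+1}^2+\frac{Ca}N\Big)\le2U_{s+1}-\frac{(1-\alpha)p_*}4\big(1\wedge aR_{s+1}^2\big)+\frac{C\lambda^2}{MN}.$$
If $|\lambda|\le(1-\alpha)p_*/(16\rho)$, the subtracted term is at least $4\rho|\lambda|\wedge(4\rho^2\lambda^2R_{s+1}^2/M)$. It thus cancels the right side of (10), up to $C\lambda^2/(MN)$. By the Cauchy–Schwarz inequality,
$$\mathbb E'e^{\lambda w_{s+1}\varepsilon_s+U_s}\le e^{U_{s+1}+C\lambda^2/(MN)}.$$
Iterate, using $U_t=0$ and $U_0\ge0$. ∎

*Proof of (ii).* This time the martingale runs forwards. Let $\mathbb E''$ denote expectation given the draws with time index less than $s$. Let $X_{ij}$ be the term in braces in (2), with conditional mean $a_i$ and conditional variance $v_i$. Put
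$$D_s=\sum_i\pi_{s+1}(i)(\beta_{s+1}(i)-a_i).$$
The number $\bar a=\sum_i\pi_{s+1}(i)a_i$ equals $\pi_s\beta_s$ plus a deterministic constant, so $Z=\sum_{s<t}D_s$. Define
$$\tau=t\wedge\min\{s:\operatorname{osc}\beta_s>L\},\qquad Z_L=\sum_{s<\tau}D_s.$$
We work on $\{s<\tau\}$, where all the $X_{ij}$ lie in one interval of length $2L$.

Let $S_s=\operatorname{Var}_{\pi_s}(\beta_s)$, $V=\operatorname{Var}_{\pi_{s+1}}(a)$ and $\bar v=\sum_i\pi_{s+1}(i)v_i$. Since $\Lambda_s(i,\cdot)\ge\rho^{-2}\pi_s$, the law of total variance gives $\operatorname{Var}_{\pi_{s+1}}(\Lambda_s\beta_s)\le(1-\rho^{-2})S_s$. Using $0\le\tilde h_s\le1$, we obtain
$$V+\bar v\le(\sqrt{S_s}+1)^2,\qquad V\le\big(\sqrt{(1-\rho^{-2})S_s}+1\big)^2.$$
Averaging these gives $V+\bar v/2\le(1-2\delta)S_s+C$, where $\delta=1/(8\rho^2)$.

Partition $\{1,\dots,M\}$ into groups $G$ of size two or three, and let $X_{iG}$ be the average of $X_{ij}$ over $j\in G$. By convexity,
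$$S_{s+1}\le\sum_{i,G}\pi_{s+1}(i)\frac{\#G}M(X_{iG}-\bar a)^2.$$
The summands are conditionally independent and lie in $[0,12\rho L^2/(MN)]$. Their means add up to at most $V+\bar v/2$. Since $e^x\le1+(1+\delta)x$ on $[0,\delta]$,
$$\log\mathbb E''e^{2\gamma S_{s+1}}\le2\gamma\{(1-\delta)S_s+C\}\qquad\text{for }0\le\gamma\le cMN/L^2.$$

The variable $D_s$ is a sum of conditionally independent centred terms bounded by $2\rho L/(MN)$, with total variance at most $\rho\bar v/(MN)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\log\mathbb E''e^{2\lambda D_s}\le\frac{8\rho\lambda^2(1+S_s)}{MN}\qquad\text{for }|\lambda|\le cMN/L.$$
Take $\gamma=4\rho\lambda^2/(\delta MN)$, which is admissible after decreasing $c$ in the bound on $|\lambda|$. By the Cauchy–Schwarz inequality,
$$\mathbb E''e^{\lambda D_s+\gamma S_{s+1}}\le e^{\gamma S_s+C\lambda^2/(MN)}.$$
Iterate up to time $\tau$, using $S_0=0$ and $S_\tau\ge0$. ∎

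## Appendix B. Lower bounds

### B.1 Proof of Theorem 2

In the sign model, all backward draws and terminal indices are independent and uniform. The free particles and the coordinates of $\zeta[0]$ are independent symmetric signs, independent of these indices. Every frozen particle is a copy of one of these signs, and
$$n\Pi=\sum_{\ell>k_0}\sum_{s<t}\sum_iw_s[\ell](i)\,\xi_s^i[\ell].$$
So $n\Pi$ is a linear combination of independent signs, with non-negative coefficients that depend only on the indices. A free particle appearing in this sum has coefficient at least $w_s[\ell](i)$.

*The Gaussian term.* There are $m=(N-1)tn$ such free particles, and each coefficient has mean at least $1/N$. By Jensen's inequality and the contraction principle, $\|n\Pi\|_p$ is at least $1/N$ times the $L^p$ norm of a sum of $m$ independent signs. That norm is at least $c(m\wedge\sqrt{pm})$ [10]. This gives the first term of the theorem.

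If $p<M\log N$, then $L_p\le1$ and $t\wedge\frac p{Nn}\le t\wedge\sqrt{pt/(Nn)}$, so the first term dominates. If $p\ge M\log N$, the second term follows from (3), which we now prove.

*Concentrating the weight in one sweep.* Let $1/(MN)\le u\le1$, and let $L\le t$ be a positive integer. Put
$$\Upsilon=\log(e/u),\qquad a=(N-1)\wedge\lceil uN/\Upsilon\rceil,\qquad a_i=\lceil2^{1-i}a\rceil,\qquad A_i=\{1,\dots,a_i\}.$$
The sets $A_i$ contain only free indices. Consider the event that:

1. at least $\lceil uMN\rceil$ of the $MN$ draws $J_{t-1}^{l,j}$ fall in $A_1$;
2. for $1\le i<L$, all draws $J_{t-i-1}^{l,j}$ with $l\in A_i$ fall in $A_{i+1}$.

On this event, $w_{t-i}(A_i)\ge u$ for $1\le i\le L$.

For the first condition, form $\lceil uMN\rceil\le2uMN$ disjoint groups of at least $1/(4u)$ draws. Since $a/N\ge u/(2\Upsilon)$, each group hits $A_1$ with probability at least $1/(16\Upsilon)$. So this condition has probability at least $(16\Upsilon)^{-2uMN}$.

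The second condition is independent of the first. Its probability is
$$\exp\Big\{-M\sum_{i<L}a_i\log(N/a_{i+1})\Big\}.$$
Terms with $a_i=1$ contribute at most $L\log N$ to the sum. If $a_i\ge2$, then $a_i\le2^{2-i}a$, $a_{i+1}\ge2^{-i}a$ and $a\le2uN/\Upsilon$. These terms therefore contribute at most $Ca\log(eN/a)\le CuN$.

We require in addition that $\xi_{t-i}^l=1$ for all $l\in A_i$ and $i\le L$. This fixes at most $L+2a$ signs. Altogether, the event has probability at least
$$\exp\{-CuMN\log(16\Upsilon)-CML\log N\},\tag{11}$$
and on it the fixed signs contribute at least $uL$ to $n\Pi$.

*Choice of parameters.* Impose this event in $n_1$ of the retained sweeps, where
$$u=\frac1\varpi\Big(1\wedge\frac p{MN}\Big),\qquad n_1=n\wedge\Big\lceil\frac p{MN}\Big\rceil,\qquad L=t\wedge\Big\lceil\frac p{n_1M\log N}\Big\rceil.$$
Since $p\ge M\log N$, we have $1\le\varpi\le2\log N$, so $1/(MN)\le u\le1$. Moreover,
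$$\log(16\Upsilon)\le C\varpi,\qquad n_1uMN\varpi\le2p,\qquad n_1ML\log N\le3p.$$
By (11) and independence, the $n_1$ events occur together with probability at least $e^{-Cp}$. Given the indices and the fixed signs, the remaining signs make a non-negative contribution with probability at least $1/2$. In that case
$$\Pi\ge\frac{un_1L}n\ge\frac1\varpi\Big(1\wedge\frac p{MN}\Big)\Big(\frac{n_1t}n\wedge\frac p{Mn\log N}\Big)\ge\frac1\varpi\Big(t\wedge\frac{pL_p}{MNn}\Big).$$
This proves (3). ∎

### B.2 Proof of Corollary 1

Let $L_\infty=t\wedge(N/\log N)$. From $L_p\le L_\infty$ and $t\wedge x\le\sqrt{tx}$ we get $\Delta_p\le2\sqrt{pv}$, which gives the upper bound.

For the lower bound, apply Theorem 2 twice. At $p=2$ it gives $\|\Pi\|_p^2/p\ge ct/(Nn)$. At $p=MNnt/L_\infty\ge MN$ it gives $\|\Pi\|_p\ge ct$, that is, $\|\Pi\|_p^2/p\ge ctL_\infty/(MNn)$. ∎

## Appendix C. The split PPG and learning

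### C.1 Proof of Theorem 3

We keep the conventions of A.1. The chain $(\boldsymbol\xi[\ell],\zeta[\ell])$ has the same law as before, so Proposition 1 applies. Given $\boldsymbol\xi$ and $\beta_s$, the updates (2) and (4) have the same mean. Hence $\mathbb E\Pi^\circ=\mathbb E\Pi$, and $Z=\sum_{s<t}D_s$ as in the proof of Proposition 2(ii).

The first term of (4) does not depend on $i$. All possible values of the $\beta_{s+1}(i)$ therefore lie in one interval of length $(1-\epsilon)\operatorname{osc}\beta_s+1$. By induction, this length is at most $\rho$. Since $|\pi_{s+1}|^2\le\rho/N$, Hoeffding's lemma shows that $D_s$ is conditionally $\rho^3/(8N)$-sub-Gaussian.

Summing over times and sweeps, $\Pi^\circ-\bar\Pi$ is $Ct/(Nn)$-sub-Gaussian given $\zeta[0]$. With Proposition 1, this proves the upper bound.

In the sign model, $n\Pi^\circ$ is again a combination of the signs with non-negative coefficients independent of them. Each of the $(N-1)tn$ free particles again has a coefficient of mean at least $1/N$. So the argument for the Gaussian term in B.1 applies unchanged. ∎

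### C.2 Proof of Corollary 2

Let $e_i=\Pi_i^\circ-\nabla V(\theta_i)$. Smoothness gives
$$2L^V\{V(\theta_{i+1})-V(\theta_i)\}\ge|\nabla V(\theta_i)|^2-|e_i|^2.\tag{12}$$
Condition on the past. By C.1, $e_i$ is the sum of a vector with coordinates bounded by $CHb$ and a vector $W_i$ with $v_0$-sub-Gaussian coordinates, where $v_0=CH^2t/(Nn)$.

A $v_0$-sub-Gaussian variable $X$ satisfies $\mathbb Ee^{X^2/(8v_0)}\le\sqrt2$. By Jensen's inequality over the coordinates, $e^{|W_i|^2/(8dv_0)}$ also has conditional mean at most $\sqrt2$. Hence $\sum_{i<T}|W_i|^2\le8dv_0(T+p)$ with probability at least $1-e^{-p}$. Summing (12) over $i<T$ completes the proof. ∎
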